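# HIDDEN STAR-CONVEXITY OF SEMIALGEBRAIC FUNCTIONS AND FAST STOCHASTIC GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that near any point, a locally Lipschitz semialgebraic function satisfies Euler's identity, up to a bounded positive factor, along a Lipschitz vector field. At a local minimizer $\bar x$, this is the star-convexity inequality with the field in place of $x-\bar x$. We use it to carry the rates of stochastic convex optimization over to nonsmooth nonconvex problems. The last iterate of a stochastic gradient method with momentum exceeds its limiting critical value by at most $O(k^{-1/2}\log^2k)$, provided the iterates stay bounded. A restarted variant finds a $(\delta,\varepsilon)$-stationary point with $\varepsilon^{-2}(\delta\varepsilon)^{-o(1)}$ stochastic gradients, whereas general Lipschitz functions require $\delta^{-1}\varepsilon^{-3}$. The exponent 2 is optimal. The results apply to symmetric nonnegative matrix factorization from sampled entries and to ReLU networks.

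## 1. INTRODUCTION

Large nonconvex models are usually fitted by local first-order methods. A typical example is symmetric nonnegative matrix factorization. Given a similarity matrix $M\in\mathbf S_n$ and a rank $r$, one solves

$$\begin{array}{ll}\text{minimize}&\frac1{n^2}\sum_{i,j}\ell\big(M_{ij}-\langle X_i,X_j\rangle\big)\\ \text{subject to}&X\ge0\end{array}\tag{SymNMF}$$

over matrices $X\in\mathbb R^{n\times r}$ with rows $X_i$, where $\ell$ is the square or a robust loss such as the absolute value. Once the constraint is penalized, this is an instance of

$$\text{minimize}\quad f(x)\tag{P}$$

over $x\in\mathbb R^d$, with $f$ locally Lipschitz and semialgebraic. Training a ReLU network with either loss is another.

Dragomir, Bolte & d'Aspremont [2019] approach SymNMF with two sets of tools. Their convergence proofs use the Łojasiewicz inequality. Their fastest method borrows momentum and restarts from convex optimization, and has no guarantee. There is a structural reason for this divide. Convex analyses rest on the star-convexity inequality

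$$\langle\nabla f(x),x-\bar x\rangle\ge f(x)-f(\bar x),\tag{1}$$

and on the fact that $x-\bar x$ varies slowly, so that gradients collected at different points can be averaged. The Łojasiewicz inequality only bounds the length of the gradient, whose direction may be reversed between arbitrarily close points.

**Solving (P).** The divide is widest when $f$ is nonsmooth and gradients are sampled. For convex functions, $k$ stochastic gradients give accuracy $O(k^{-1/2})$ [Nemirovski & Yudin, 1983]. Under growth of order $1/(1-\theta)$, which corresponds to the Łojasiewicz exponent $\theta$, the minimax rate is $k^{-1/(2\theta)}$ [Ramdas & Singh, 2013]. Nonconvex guarantees are of two kinds.

*General Lipschitz functions.* Zhang et al. [2020] seek $(\delta,\varepsilon)$-stationary points, at which some convex combination of subgradients taken within distance $\delta$ has norm at most $\varepsilon$. Cutkosky et al. [2023] find one with $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients. In unrestricted dimension this is optimal, even with exact gradients [Kornowski, 2026].

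*Tame and Łojasiewicz functions.* Stochastic subgradient methods approach the critical set of a semialgebraic function [Davis et al., 2020, Bolte & Pauwels, 2021, Le, 2024], but these theorems give no rate. Rates were obtained by Josz [2023] for the exact gradient method on smooth functions, and by Chzhen & Schechtman [2026] for subgradient descent, using stratifications. For smooth functions with exponent $\theta\ge1/2$, stochastic gradient descent attains $k^{-1/(4\theta-1)}$ [Fatkhullin et al., 2022]. The same authors reach $k^{-1/(2\theta)}$ by variance reduction, which needs smoothness of the sampled gradients. Elhishi et al. [2026] study stochastic restart schemes under such inequalities.

**Contributions.** We show that (1) has a substitute which always holds. Around every point $\bar x$, there are a *Lipschitz* vector field $W$ and a constant $K$ such that every subgradient $\xi$ of $f$ at $x$ satisfies

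$$\langle\xi,W(x)\rangle=\alpha\,\big(f(x)-f(\bar x)\big)\quad\text{for some }\alpha\in[1,K].\tag{Euler}$$

We also prove a version whose constants are uniform over semialgebraic families. Three consequences follow, none of which assumes smoothness or weak convexity.

- If its iterates are bounded, a stochastic gradient method with a fixed momentum schedule satisfies $f(x_k)\le f_\infty+O(k^{-1/2}\log^2k)$ almost surely, where $f_\infty=\lim f(x_k)$ is a critical value.
- A restarted variant finds a $(\delta,\varepsilon)$-stationary point with $\varepsilon^{-2}\exp\big(O(\sqrt{\log(1/\delta\varepsilon)})\big)$ stochastic gradients. Order $\varepsilon^{-2}$ is necessary even for convex functions of one variable.
- The same variant approaches a critical value at the rate $k^{-1/(2\theta)+o(1)}$, without knowledge of $\theta$.

The constants depend on the function in the first and third results, and on the dimension and description complexity in the second. The algorithms do not use them.

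Several ingredients have antecedents. Replacing $x-\bar x$ by an arbitrary field is the idea of invexity [Hanson, 1981], and allowing a factor in (1) gives quasar-convexity [Hinder et al., 2020]. In that literature, both are hypotheses. Lipschitz stratifications [Mostowski, 1985, Parusiński, 1994] provide Lipschitz fields tangent to singular sets. The sign condition (Euler) on all nearby level sets is, to our knowledge, new. Pairing a velocity with an Euler-type field is classical in mechanics [Palamodov, 1995]. Sampling gradients at a random point of each step comes from Zhang et al. [2020] and Cutkosky et al. [2023], and nested regularization from Allen-Zhu [2018].

**Outline.** Section 2 constructs the fields. Section 3 analyzes the momentum method, and Section 4 its restarted variant. Section 5 returns to SymNMF, and Section 6 discusses limitations.

**Notations.** Norms are Euclidean and $B(x,R)$ is a closed ball. The letter $C$ denotes constants that may change from line to line.

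## 2. LIPSCHITZ EULER FIELDS

We fix a polynomially bounded o-minimal structure on the real field and call its sets *definable*. The main examples are the semialgebraic sets and the globally subanalytic sets. Sets described by first-order formulas in definable data are definable. We use three further facts [van den Dries & Miller, 1996, Miller, 1994].

- **(T1)** A definable family of nonempty sets has a definable selection.
- **(T2)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. In a definable family of functions of one variable, each member is $C^1$ and monotone on the intervals left after removing a bounded number of points.
- **(T3)** A definable function $u$ on $(0,1)$ either vanishes near $0$, or satisfies $u(t)\sim ct^a$ and $tu'(t)/u(t)\to a$ as $t\to0$, for some $c\ne0$ and $a\in\mathbb R$. In particular, definable functions grow at most polynomially at infinity.

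**Definition 2.1** (Tame pair). *Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz. Let $D:\mathbb R^d\rightrightarrows\mathbb R^d$ be locally bounded, with closed graph and nonempty convex values. We call $(f,D)$ a tame pair if both are definable and, for every absolutely continuous curve $x(\cdot)$ and almost every $t$,*

$$(f\circ x)'(t)=\langle\xi,x'(t)\rangle\quad\text{for all }\xi\in D(x(t)).\tag{2}$$

*A point $x$ is critical if $0\in D(x)$, and $f(x)$ is then a critical value.*

Thus $D$ is a definable conservative field in the sense of Bolte & Pauwels [2021]. One may take the Clarke subdifferential $\partial f$ [Davis et al., 2020], or the field associated with backpropagation. Sums of tame pairs are tame. Along a definable curve, (2) fails on a definable null set, hence at finitely many points only.

Our construction relies on the following finiteness principle.

**Theorem 2.2** ([Fefferman & Shvartsman, 2018, Th. 1.1]). *Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that its restriction to every set of at most $2^d$ points has a $\lambda$-Lipschitz selection. Then $\Gamma$ has a $\gamma\lambda$-Lipschitz selection, where $\gamma\ge1$ depends only on $d$.*

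Condition (Euler) is convex in $W(x)$, so any obstruction to it involves only $2^d$ points. Such an obstruction can be moved along a definable curve, and the velocities of its points then give the missing selection.

**Theorem 2.3.** *Let $(f,D)$ be a tame pair and $\bar x\in\mathbb R^d$. There are $K\ge1$, a neighborhood $U$ of $\bar x$ and a Lipschitz map $W:U\to\mathbb R^d$ with $W(\bar x)=0$, such that (Euler) holds for all $x\in U$ and $\xi\in D(x)$.*

**Proof.** Assume $\bar x=0$ and $f(0)=0$. For $t\in(0,1)$ and $\|x\|\le t$, consider the compact convex, possibly empty, set

$$\Gamma_t(x)=\Big\{w:\ \|w\|\le\|x\|/t,\ \ \langle\xi,w\rangle\in\operatorname{conv}\{f(x),f(x)/t\}\ \text{ for all }\xi\in D(x)\Big\}.$$

Call a $2^d$-tuple $(x_i)$ in $B(0,t)$ *solvable* if there are $w_i\in\Gamma_t(x_i)$ with $\|w_i-w_j\|\le\|x_i-x_j\|/t$. If all tuples are solvable for some $t$, then Theorem 2.2 gives $W$, with $K=1/t$.

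Otherwise, (T1) gives definable curves $x_i(t)$ forming an unsolvable tuple for every $t$. For small $t$ they are $C^1$ and satisfy (2). Apply (T3) to the coordinates of $x_i$ and $x_i-x_j$, and to $f\circ x_i$. The last function tends to $0$, so it either vanishes near $0$ or has a positive exponent. Hence there is $A\ge1$ such that, for small $t$,

$$t\|x_i'\|\le A\|x_i\|,\qquad t\|x_i'-x_j'\|\le A\|x_i-x_j\|,\qquad t(f\circ x_i)'\in[A^{-1},A]\,f(x_i).$$

By (2), the vectors $w_i=Atx_i'(t)$ solve the tuple as soon as $A^2\le1/t$, a contradiction. ■

**Remark.** The function $(y-x^2)^2+x^6$ violates (1) at its minimizer, since its radial derivative is negative along $y=\frac32x^2$ near the origin. The field $W=(x,2y)$ satisfies (Euler).

By (Euler), critical points near $\bar x$ have value $f(\bar x)$. A compact set therefore carries finitely many critical values. We now glue the local fields.

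**Corollary 2.4.** *Let $B$ be a ball and $I$ a compact interval with endpoint $v$. Suppose that no critical point in $B$ has its value in $I\setminus\{v\}$. There are Lipschitz maps $W:B\to\mathbb R^d$ and $\varphi:\mathbb R\to\mathbb R$, with $\varphi(t)=|t-v|$ on $I$, such that*

$$\langle\xi,W(x)\rangle\ge\varphi(f(x))\quad\text{for all }x\in B,\ \xi\in D(x).\tag{3}$$

**Proof.** Changing the signs of $f$, $D$ and $W$ if needed, assume $I=[v,u]$. We choose a field near each $\bar x\in B$.

- If $f(\bar x)=v$, take the field of Theorem 2.3.
- If $f(\bar x)\in(v,u]$, separate $0$ from $D(\bar x)$. This gives a constant field with $\langle\xi,W\rangle\ge u-v$ near $\bar x$.
- Otherwise, take $W=0$ on a neighborhood where $f$ stays at positive distance from $I$.

Extract a finite subcover and set $\varphi(t)=t-v-K'\operatorname{dist}(t,I)$. For $K'$ large, each local field satisfies (3) on its neighborhood. So does their combination by a Lipschitz partition of unity. ■

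Section 4 needs constants that survive a change of function and of scale.

**Theorem 2.5.** *For every definable family of tame pairs, there is an integer $K$ with the following property. For each member $(f,D)$ and each ball $B$ of radius $R$, there is a set $Z\subset\mathbb R$ of at most $K$ points such that, whenever $0<e\le\operatorname{dist}(t,Z)$, the set $\{x\in B:|f(x)-t|\le e/K\}$ carries a $K$-Lipschitz field $W$ with*

$$\|W(x)\|\le KR,\qquad\langle\xi,W(x)\rangle\ge e\quad\text{for all }\xi\in D(x).$$

**Proof.** For $q\ge1$, say that a level $t$ is *$(q,e)$-good* if every $2^d$-tuple $(x_i)$ in $\{x\in B:|f(x)-t|\le e/q\}$ admits vectors $w_i$ with

$$\langle\xi,w_i\rangle\ge e\ \ \text{for }\xi\in D(x_i),\qquad\|w_i\|\le qR,\qquad\|w_i-w_j\|\le q\|x_i-x_j\|.\tag{4}$$

This condition is definable, and it persists when $e$ decreases.

*Step 1. There is $q$ such that, for all members, all balls and all $e>0$, every open interval of length $e$ contains a $(q,e)$-good level.*

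Suppose not. For each $q$, choose a member, a ball $B(\hat x,R)$ and an interval $(a,a+e)$ with no good level. For $\tau\in(0,1)$, choose a tuple $(x_i(\tau))$ at level $a+e\tau$ for which (4) has no solution. By (T1), these choices can be made definably in $(q,\tau)$. Put

$$z_i=(x_i-\hat x)/R,\qquad\psi_i=(f(x_i)-a)/e-\tau,$$

so that $\|z_i\|\le1$ and $|\psi_i|\le1/q$. The vectors $w_i=2x_i'(\tau)$ must violate (4). By (2), for all but finitely many $\tau$, the functions involved are $C^1$ near $\tau$ and one of the following holds:

(a) $\psi_i'<-1/2$ for some $i$;

(b) $|u'|>q/(2\sqrt d)$ for a coordinate $u$ of some $z_i$;

(c) $|u'|>q|u|/2>0$ for a coordinate $u$ of some $z_i-z_j$.

In (c) we discarded the zeros of $u$ at which $u'\ne0$, which are finite in number.

There are finitely many choices of indices. By (T2), there is thus $c>0$, independent of $q$, such that one alternative holds with fixed indices on a closed interval of length $c$. Alternative (a) gives $c/2\le2/q$, and (b) gives $cq/(2\sqrt d)\le2$. Both are false for large $q$. So (c) holds, and $|u|$ changes by a factor of at least $\exp(cq/2)$ between the endpoints. If we choose the indices and the interval definably, this factor is a definable function of $q$. This contradicts (T3).

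*Step 2.* Fix this $q$. Let $e^*(t)\in[0,\infty]$ be the supremum of the $e$ for which $t$ is $(q,e)$-good, with $\sup\emptyset=0$. By (T2), there is a set $Z$ of bounded cardinality such that $e^*$ is monotone on each component of $\mathbb R\setminus Z$.

Let $0<e\le\operatorname{dist}(t,Z)$. If $e^*(t)<e$, then $e^*<e$ on $(t-e,t)$ or on $(t,t+e)$, contrary to Step 1. Hence $t$ is $(q,e/2)$-good. Apply Theorem 2.2 and double the selection. The claim follows for any integer $K\ge2\gamma q$ that bounds the cardinality of $Z$. ■

## 3. STOCHASTIC GRADIENT METHOD WITH MOMENTUM

We access a tame pair through a *stochastic oracle*. Queried at $y$, it returns a vector $g$ whose mean, given $y$ and the past, belongs to $D(y)$. We assume that $\|g\|$ is bounded by a deterministic constant on each bounded set of queries.

**Algorithm 1** Stochastic gradient method with momentum

```
Input: x_0.  Set w_0 = 0 and s_k = log(k+8)/√(k+8).
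for k = 0,1,... do
    x_{k+1} = x_k + s_k² w_k
    Query g_k at a uniformly random point y_k of [x_k, x_{k+1}]
    w_{k+1} = (1 − s_k²) w_k − s_k g_k
end for
```

This is a heavy ball method with momentum close to $1-s_k^2$ and step size close to $s_k^3$. Similar schedules give last-iterate rates for convex functions [Sebbouh et al., 2021].

**Theorem 3.1.** *Let $(f,D)$ be a tame pair. Almost surely on the event that $\{x_k\}$ is bounded,*

(1) *the sequence $\{f(x_k)\}$ converges to a critical value $f_\infty$;*

(2) *every cluster point of $\{x_k\}$ is critical;*

(3) *there is a finite random $C$ such that $f(x_k)-f_\infty\le Ck^{-1/2}\log^2k$ for all $k\ge2$.*

The proof adds a cross term built from $W$ to the mechanical energy. Write

$$\kappa_k=\tfrac12s_k\|w_k\|^2,\qquad E_k=f(x_k)+\kappa_k.$$

Fix a ball $B$ containing $x_0$, and let $\Omega_B$ be the event that all iterates stay in $B$.

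**Lemma 3.2.** *Let $W,\varphi$ be Lipschitz maps satisfying (3). There are $c\in(0,1]$ and $C>0$ such that*

$$H_k=E_k+cs_k\langle w_k,W(x_k)\rangle,\qquad\rho_N=Cs_N\log N$$

*have the following property, almost surely on $\Omega_B$. For all large $N$ and all $N\le i\le j\le4N$, we have $|H_{i+1}-H_i|\le\rho_N$ and*

$$H_j\le H_i+\rho_N-\sum_{k=i}^{j-1}s_k^2\Big[c\big(\varphi(H_k)-\rho_N\big)+\frac{\kappa_k}4\Big].\tag{5}$$

**Proof.** Let $\mathcal F_k$ be the history before $y_k$ is drawn. It determines $x_{k+1}$, and we stop the process at the first $k$ with $x_{k+1}\notin B$. Let $G$ bound $D$ and the oracle on $B$. We have $s_k<1$ and $0\le s_k-s_{k+1}\le s_k^3$, and induction gives

$$\|w_k\|\le G/s_k,\qquad\|w_{k+1}-w_k\|\le2Gs_k.\tag{6}$$

These bounds imply $|H_{k+1}-H_k|\le Cs_k$.

Drop the index $k$ and put $\bar g=\mathbb E[g\mid\mathcal F_k]$. Integrating (2) along the step gives $f(x_{k+1})-f(x_k)=s^2\langle\bar g,w\rangle$. Expanding $\|w_{k+1}\|^2$ and using (6), we get

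$$E_{k+1}-E_k\le-s^2\langle g-\bar g,w\rangle-\tfrac12s^3\|w\|^2+2G^2s^3.$$

Since $W$ is bounded and Lipschitz, $P_k=s_k\langle w_k,W(x_k)\rangle$ satisfies

$$P_{k+1}-P_k\le-s^2\langle g,W(x)\rangle+Cs^3(1+\|w\|^2).$$

Both $\|y-x\|$ and $|f(y)-H_k|$ are at most $Cs(1+\|w\|^2)$. Applying (3) at $y$ therefore gives $\langle\bar g,W(x)\rangle\ge\varphi(H_k)-Cs(1+\|w\|^2)$. These constants do not depend on $c\in(0,1]$. For $c$ small enough, we conclude that

$$H_{k+1}-H_k\le-cs^2\varphi(H_k)-\tfrac14s^3\|w\|^2+Cs^3+\zeta_k,\tag{7}$$

where $\zeta_k=-s^2\langle g-\bar g,\,w+cW(x)\rangle$.

The $\zeta_k$ are martingale differences, with the $\mathcal F_k$-measurable bound $\zeta_k^2\le b_k^2:=C_1s_k^4(1+\|w_k\|^2)$. By Hoeffding's lemma, $\exp\big(\sum_{k=i}^{j-1}(\lambda\zeta_k-\lambda^2b_k^2/2)\big)$ is a supermartingale in $j$. Take $\lambda=1/(4C_1s_N)$. For each $i\ge N$, the maximal inequality shows that with probability at least $1-N^{-3}$,

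$$\sum_{k=i}^{j-1}\zeta_k\le\frac18\sum_{k=i}^{j-1}s_k^3(1+\|w_k\|^2)+12C_1s_N\log N\quad\text{for all }j\ge i.$$

Take a union bound over $N\le i\le4N$, apply the Borel–Cantelli lemma, and sum (7). ■

By (5) and Corollary 2.4, $H_k$ drifts down to a critical value as it would for a convex function. The rest of the proof of Theorem 3.1 is in Appendix A.

## 4. FAST VARIANT

We now aim at a nonasymptotic bound. Call $x$ *$(\delta,\varepsilon)$-stationary* if the convex hull of $\bigcup_{y\in B(x,\delta)}D(y)$ contains a vector of norm at most $\varepsilon$.

### 4.1. Restarting at a prescribed speed

Algorithm 2 starts from rest and runs without friction until its speed reaches a threshold. Energy is almost conserved, so reaching the threshold certifies a decrease without any function evaluation. The parameters are a radius $R$, a target decrease $a$, an oracle bound $G$ and a confidence level $\Lambda\ge1$.

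**Algorithm 2** Run$(F,x,R,a)$

```
Set N = ⌈8ΛG²R²/a²⌉, Θ = 4aN/R, η = R/(NΘ), x_0 = x, S_0 = 0.
for k = 0,...,N−1 do
    x_{k+1} = x_k − η S_k
    Query g_k for F at a uniformly random point y_k of [x_k, x_{k+1}]
    S_{k+1} = S_k + g_k
    if ‖S_{k+1}‖ ≥ Θ then return x_{k+1}   (success)
end for
return failure
```

Each step has length at most $R/N$, so the run stays in $B(x,R)$.

**Lemma 4.1.** *Let $(F,D)$ belong to a definable family of tame pairs, with $D$ and the oracle bounded by $G$ on $B(x,R)$. Let $K$ and $Z$ be given by Theorem 2.5 for a ball of radius $2R$ containing $B(x,R)$. With probability at least $1-5\exp(-\Lambda)$, the following hold.*

(1) *On success, the returned point $x^+$ satisfies $F(x^+)\le F(x)-a$.*

(2) *On failure, $x$ is $(R,5a/R)$-stationary.*

(3) *On failure, $\operatorname{dist}(F(x),Z)<18Ka$.*

**Proof.** Let $\xi_k\in D(y_k)$ be the mean of $g_k$ given $y_k$ and the past, and let $\bar g_k$ be its mean before $y_k$ is drawn. All martingales are stopped when the run ends. By (2),

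$$F(x_k)+\frac\eta2\|S_k\|^2-F(x)=\eta\sum_{i<k}\langle g_i-\bar g_i,S_i\rangle+\frac\eta2\sum_{i<k}\|g_i\|^2.$$

The last term is at most $G^2R^2/(8aN)\le a/2$. Each martingale increment lies, conditionally, in an interval of length $2GR/N$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-2\exp(-\Lambda)$ we have

$$\Big|F(x_k)+\frac\eta2\|S_k\|^2-F(x)\Big|\le a\tag{8}$$

throughout the run. Since $\eta\Theta^2/2=2a$, this proves the first claim.

Azuma's inequality for vectors [Pinelis, 1994, Th. 3.5] bounds the probability that a martingale with $N$ increments of norm at most $2G$ reaches norm $t$ by $2\exp(-t^2/(8NG^2))$. Thus $\|\sum_k(g_k-\xi_k)\|\le Na/R$ with probability at least $1-2\exp(-\Lambda)$. On failure we have $\|S_N\|<4Na/R$, so the average of the $\xi_k$ has norm at most $5a/R$. This proves the second claim.

Finally, suppose $\operatorname{dist}(F(x),Z)\ge18Ka$. Take the field $W$ of Theorem 2.5 for $t=F(x)$ and $e=18Ka$, extended by zero outside its domain. As $\|W\|\le2KR$, with probability at least $1-\exp(-\Lambda)$,

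$$\sum_k\langle g_k-\xi_k,W(y_k)\rangle\ge-KNa.$$

Suppose that the run fails. Then (8) and $GR/N\le a$ give $|F(y_k)-F(x)|\le4a$, so every $y_k$ lies in the domain of $W$. Summation by parts and $\|y_k-y_{k-1}\|\le2R/N$ yield

$$\begin{aligned}17KNa\le\sum_{k=0}^{N-1}\langle g_k,W(y_k)\rangle&=\langle S_N,W(y_{N-1})\rangle-\sum_{k=1}^{N-1}\langle S_k,W(y_k)-W(y_{k-1})\rangle\\&\le2K\Theta R+2K\Theta R=16KNa.\end{aligned}$$

This is impossible, which proves the third claim. ■

### 4.2. Nested regularization

The first two claims of Lemma 4.1 do not use definability, and lead to the usual $\delta^{-1}\varepsilon^{-3}$ bound up to a logarithm. The third says that within a given ball, a run can fail only near a bounded number of levels. Algorithm 3 crosses these levels by calling itself at a smaller scale. A quadratic term keeps each call in its ball.

Given $\Delta\ge f(x_0)-\inf f$ and a failure probability $p$, set

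$$a_0=\frac{\delta\varepsilon}{10},\qquad J=\Big\lceil\sqrt{\log_2(2+\Delta/a_0)}\Big\rceil,\qquad b=2^J,$$

$$a_j=b^ja_0,\qquad R_j=\frac{8Ja_j}\varepsilon,\qquad\Lambda=\log\frac{15b^J}p.$$

All runs use $2G$ as their oracle bound. Gradients of the quadratic terms are computed exactly.

**Algorithm 3** Nested restart scheme

```
Call Descend_J(f, x_0), where

Descend_0(F, x):
    if Run(F, x, δ, a_0) succeeds then return its output
    else stop the whole algorithm and output x

Descend_j(F, x), for j ≥ 1:
    Set F̃ = F + a_j ‖· − x‖²/R_j² and z = x
    repeat
        if Run(F̃, z, R_j, a_{j−1}) succeeds then z ← its output
        else z ← Descend_{j−1}(F̃, z)
    until b rounds have been made or ‖z − x‖ > R_j
    return z
```

**Theorem 4.2.** *For every definable family of tame pairs, there is a constant $C$ with the following property. Let $(f,D)$ be a member, with $D$ and the oracle bounded by $G$. Let $f(x_0)-\inf f\le\Delta$, $\delta>0$, $0<\varepsilon\le G$ and $0<p<1$. With probability at least $1-p$, Algorithm 3 outputs a $(\delta,\varepsilon)$-stationary point $x$ with $f(x)\le f(x_0)$, and its number of oracle calls is at most*

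$$\frac{G^2}{\varepsilon^2}\,\log\frac2p\,\exp\left(C\sqrt{\log\Big(2+\frac\Delta{\delta\varepsilon}\Big)}\right).\tag{9}$$

**Proof.** Enlarge the family by adding all quadratic functions to its members. It remains definable, and we let $K$ be its constant in Theorem 2.5.

*Location.* For $j\ge1$, the call $\mathrm{Descend}_j(F,x)$ only visits $B(x,2R_j)$. Indeed, each round starts in $B(x,R_j)$. By induction it moves by at most $R_j$, because $2R_{j-1}\le R_j$ and $\delta\le R_1$. On this ball, the gradient of the $j$-th quadratic term has norm at most $4a_j/R_j=\varepsilon/(2J)$. All active terms together thus change the subgradients by at most $\varepsilon/2$, and $2G$ is a valid oracle bound.

If $n_j$ is the largest possible number of runs in $\mathrm{Descend}_j$, then $n_0=1$ and $n_j\le b(1+n_{j-1})$, so $n_J\le3b^J$. Apply Lemma 4.1 to each run, conditionally on the past. For the runs made directly by $\mathrm{Descend}_j(F,x)$ with $j\ge1$, use the ball $B(x,2R_j)$. With probability at least $1-p$ all its conclusions hold, which we now assume.

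*Correctness.* We claim that if $\mathrm{Descend}_j(F,x)$ returns $z$, then $F(z)\le F(x)-a_j$. For $j=0$ this is Lemma 4.1. For $j\ge1$, each round lowers $\tilde F$ by at least $a_{j-1}$, by induction. After $b$ rounds, $F(z)\le\tilde F(z)\le F(x)-a_j$. If instead $\|z-x\|>R_j$, then $F(z)\le\tilde F(z)-a_j\le F(x)-a_j$.

Since $a_J>\Delta$, the top call cannot return. The algorithm therefore stops in $\mathrm{Descend}_0$, at a point $x$ that is $(\delta,\varepsilon/2)$-stationary for the current objective, hence $(\delta,\varepsilon)$-stationary for $f$. Each quadratic term is nonnegative and vanishes where it is introduced, so $f(x)\le f(x_0)$.

*Complexity.* Within one call of depth $j\ge1$, the set $Z$ is fixed. Failed runs start at values of $\tilde F$ at distance less than $18Ka_{j-1}$ from $Z$, and these values are at least $a_{j-1}$ apart. The call thus makes at most $36K^2$ recursive calls. In total there are at most $(J+1)(36K^2)^J$ calls. Each makes at most $b$ runs directly, and each run costs $O(\Lambda G^2J^2b^2/\varepsilon^2)$ queries. As $b=2^J$ and $\Lambda=O(J^2+\log(1/p))$, we obtain (9). ■

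**Optimality.** The factor $G^2/\varepsilon^2$ is necessary, by the standard two-point argument. Let $\varepsilon\le G/4$, $\delta<1$ and $f_\pm(x)=2\varepsilon|x\mp1|$, with an oracle taking values in $\{-G,G\}$. These functions lie in one semialgebraic family and share no $(\delta,\varepsilon)$-stationary point. The two laws of an answer have Kullback–Leibler divergence at most $22\varepsilon^2/G^2$. By Pinsker's inequality, succeeding on both with probability $3/4$ takes at least $G^2/(44\varepsilon^2)$ queries.

Because (9) depends so weakly on $\delta$, we can take $\delta$ smaller than any power of $\varepsilon$.

**Corollary 4.3.** *In Theorem 4.2, fix $f$, $x_0$, $\Delta$ and $p$, and suppose that $\{f\le f(x_0)\}$ lies in a ball $B$. Choose $\delta=\exp(-\log^{3/2}(1/\varepsilon))$. Then (9) is $k=\varepsilon^{-2-o(1)}$ as $\varepsilon\to0$, and on the event of that theorem the following hold.*

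(1) *For every $q\in\mathbb N$ and all small enough $\varepsilon$, the output $x$ is within $\varepsilon^q$ of a point $y\in B$ with $\operatorname{dist}(0,D(y))\le\varepsilon$.*

(2) *Let $V$ be the set of critical values on $B$. If $\operatorname{dist}(f(y),V)^\theta\le C\operatorname{dist}(0,D(y))$ on $B$, with $\theta\in(0,1)$, then $\operatorname{dist}(f(x),V)\le k^{-1/(2\theta)+o(1)}$.*

**Proof.** The exponential in (9) is $\exp(O(\log^{3/4}(1/\varepsilon)))$, which gives the count.

Fix $q$. Let $\omega(\varepsilon)$ be the supremum of the $\delta'\le1$ such that every $(\delta',\varepsilon)$-stationary point of $B$ is within $\varepsilon^q$ of a point $y$ as in the first claim. Since $D$ is upper semicontinuous with convex values, any limit of $(\delta_i,\varepsilon)$-stationary points of $B$ with $\delta_i\to0$ is such a point $y$. Compactness then gives $\omega(\varepsilon)>0$. By Carathéodory's theorem, $\omega$ is definable. So (T3) gives $A$ with $\omega(\varepsilon)\ge\varepsilon^A>\delta$ for small $\varepsilon$, proving the first claim.

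For the second, take $q\ge1/\theta$ and note that $\operatorname{dist}(f(x),V)\le(C\varepsilon)^{1/\theta}+G\varepsilon^q$. ■

An exponent $\theta<1$ as above always exists, by the nonsmooth Łojasiewicz inequality [Bolte et al., 2007, Bolte & Pauwels, 2021].

## 5. APPLICATION TO SYMNMF

Let $\ell:\mathbb R\to\mathbb R$ be a convex semialgebraic loss, and consider (SymNMF) on $Q=\{X\ge0,\ \|X\|\le R\}$. Let $f_{ij}$ be the term $\ell(M_{ij}-\langle X_i,X_j\rangle)$ composed with the projection onto $B(0,R+1)$. These functions are bounded and have a common Lipschitz constant $G_0>0$. Set

$$f=\frac1{n^2}\sum_{i,j}f_{ij}+2G_0\operatorname{dist}(\cdot,Q),\qquad D=\frac1{n^2}\sum_{i,j}\partial f_{ij}+2G_0\,\partial\operatorname{dist}(\cdot,Q).$$

This is a tame pair and $f$ is coercive. Drawing $(i,j)$ uniformly gives an oracle bounded by $3G_0$ that reads one entry of $M$. As $M$, $R$ and $G_0$ vary, these pairs form a semialgebraic family. The constant in (9) therefore depends only on $n$, $r$ and $\ell$.

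Outside $Q$, every element of $D$ has norm at least $G_0$. Hence a matrix $Y$ with $\operatorname{dist}(0,D(Y))\le\varepsilon<G_0$ is feasible and satisfies the KKT conditions on $Q$ up to $\varepsilon$. By Corollary 4.3, for each $M$, Algorithm 3 comes within $\varepsilon$ of such a matrix after $\varepsilon^{-2-o(1)}$ samples, with probability at least $1-p$. The exponent is the same for the absolute value as for the square.

## 6. DISCUSSION

The factor $\alpha$ in (Euler) cannot be made constant. The obstruction is the one found by Henry & Parusiński [2003]. For $f=(x-y^2)^2(x+2y^2)+y^7$, the derivative $\partial_xf$ vanishes on the curves $x=\pm y^2$, where $f$ equals $y^7$ and $4y^6+y^7$ respectively. The identity $\langle\nabla f,W\rangle=f$ would force the second coordinate of $W$ to be $y/7$ on the first curve and $y/6+o(y)$ on the second. These points are $2y^2$ apart, so $W$ would not be Lipschitz.

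Our constants come from o-minimal arguments and from Theorem 2.2. They are not explicit and may be very large. Some dependence on the family is unavoidable, in view of the lower bounds for general Lipschitz functions. We do not know whether the exponential factor in (9) can be replaced by a power of the logarithm.

The guarantees concern critical points, not global minima, and they assume bounded noise. They also concern Algorithms 1 and 3 only. We do not analyze the Fast-NoLips iteration of Dragomir et al. [2019] itself.

## 7. CONCLUSION

Every locally Lipschitz semialgebraic function admits Lipschitz vector fields that play the role of $x-\bar x$ in convex optimization. The fields never need to be computed, since they enter only the analysis of momentum. Their existence gives stochastic gradient methods the convex exponents on nonsmooth nonconvex problems, up to subpolynomial factors.

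## APPENDIX A. CONVERGENCE PROOF FOR ALGORITHM 1

We begin with a deterministic lemma. Note that $\rho_N$ eventually decreases to $0$, and that $\sum_{k=N}^{2N-1}s_k^2\to\infty$.

**Lemma A.1.** *Let $\{H_k\}$ satisfy the conclusions of Lemma 3.2.*

(1) *If $v<u$, $\varphi(t)=t-v$ on $[v,u]$ and $\liminf H_k<u$, then $H_k\le v+O(\rho_k)$.*

(2) *If $u<v$, $\varphi(t)=v-t$ on $[u,v]$ and $H_k\to v$, then $H_k\ge v-O(\rho_k)$.*

**Proof.** Translate so that $v=0$. Take $N$ large, write $\rho=\rho_N$, and consider indices in $[N,4N]$.

For the first claim, we start by showing that

$$H_i\le h\ \text{ and }\ \rho\le h\le u-2\rho\quad\Longrightarrow\quad H_j\le h+2\rho\ \text{ for }i\le j\le4N.\tag{10}$$

Let $j$ be a first violation, and let $l-1$ be the last index before $j$ with $H_{l-1}\le h$. Then $H_l\le h+\rho$, and $\varphi(H_k)\ge\rho$ for $l\le k<j$. So (5) gives $H_j\le h+2\rho$, a contradiction.

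Next let $m=\lceil4/(cs_{4N}^2)\rceil=O(N/\log^2N)$. If $8\rho\le H_i\le u-2\rho$ and $i+m\le4N$, then $H_j\le H_i/2$ for some $j\in[i,i+m]$. Otherwise (10) would give $H_i/2<H_k\le u$ on this range. Then $\varphi(H_k)-\rho\ge H_i/4$, and (5) would give $H_{i+m}\le\rho$, which is absurd.

Suppose that $H_N\le u-2\rho$. After $O(\log N)$ halvings, which take fewer than $N$ steps, the sequence is at most $8\rho$. By (10), $H_k\le10\rho_N$ on $[2N,4N]$. The hypothesis on $H_N$ holds for some arbitrarily large $N$, and then propagates to $2N,4N,\dots$ This proves the first claim.

For the second, take $N$ so large that $H_k>u$ for $k\ge N$, and suppose that $H_N\le-4\rho$. Induction with (5) gives $H_k\le H_N+\rho\le-3\rho$ on $[N,2N]$. Another use of (5) gives

$$H_{2N}\le H_N+\rho-2c\rho\sum_{k=N}^{2N-1}s_k^2\le H_N.$$

Repeating at $2N,4N,\dots$ contradicts $H_k\to0$. ■

**Proof of Theorem 3.1.** It suffices to work on $\Omega_B$ for a ball $B$ centered at $x_0$ with integer radius. Let $V$ be the finite set of critical values on $B$, and let $V'=V\cup\{\min_Bf-1\}$. Consider the fields of Corollary 2.4 for all admissible intervals with $v\in V'$ and a rational second endpoint, together with the pair $W=0$, $\varphi=0$. This collection is countable, so Lemma 3.2 holds almost surely for all of them.

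*Step 1: the rate.* With $W=0$, inequality (5) gives

$$\frac14\sum_{k=i}^{j-1}s_k^2\kappa_k\le E_i-E_j+\rho_N\Big(1+\sum_{k=i}^{j-1}s_k^2\Big).\tag{11}$$

If $\liminf\kappa_k>0$, then $E_{2N}\le E_N-1$ for all large $N$, although $E_k\ge\min_Bf$. Thus $\liminf\kappa_k=0$, and $E_*=\liminf E_k$ is finite.

Let $v$ be the largest element of $V'$ with $v\le E_*$. Choose a rational $u>E_*$ such that $(v,u]$ misses $V$, and let $H_k$ be the sequence associated with $[v,u]$. By its definition,

$$|H_k-E_k|\le C\sqrt{s_k\kappa_k}.\tag{12}$$

Hence $\liminf H_k\le E_*<u$, and Lemma A.1 gives $H_k\le v+O(\rho_k)$. By (12),

$$f(x_k)+\kappa_k/2\le H_k+Cs_k\le v+O(k^{-1/2}\log^2k).\tag{13}$$

In particular $\kappa_k$ is bounded, so $H_k-E_k\to0$ and $\limsup E_k\le v\le E_*$. Therefore $E_k\to v$. Since $v\ge\min_Bf$, we have $v\in V$.

*Step 2: the kinetic energy vanishes.* Apply the second part of Lemma A.1 to the sequence associated with a small interval $[u',v]$. That sequence also satisfies (12), and so tends to $v$. Together with Step 1, this gives

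$$|E_k-v|\le C\big(\rho_k+\sqrt{s_k\kappa_k}\big).$$

Fix a large $k$, and put $s=s_k$ and $m=\lceil s^{-2}\rceil=o(k)$. On $[k-2m,k+2m]$ we have $s_l\sim s$. For $i\le j$ in this window, (11) with $N=\lceil k/2\rceil$ gives

$$s^2\sum_{l=i}^{j-1}\kappa_l\le C\big(\rho_k+\sqrt{s\kappa_i}+\sqrt{s\kappa_j}\big).\tag{14}$$

For the whole window, the right side is $O(\sqrt s)$. The first and last quarters of the window thus contain indices $i$ and $j$ with $\kappa_i,\kappa_j=O(\sqrt s)$. Using these in (14), we get

$$s^2\sum_{l=k-m}^{k+m-1}\kappa_l=O(s^{3/4}).\tag{15}$$

Suppose that $\kappa_k\ge\beta$ for a fixed $\beta>0$ and infinitely many $k$. By (6), $\|w_l\|\ge\|w_k\|/2$ during the next $\lfloor\sqrt{2\beta}\,s^{-3/2}/(4G)\rfloor\le m$ steps. These steps contribute at least a positive constant times $\sqrt s$ to (15), a contradiction. Hence $\kappa_k\to0$ and $f(x_k)\to v$. With (13), this proves the first and third claims.

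*Step 3: cluster points.* Now let $m=\lceil s^{-3/2}\rceil$. By Step 2, $\|w_l\|=o(s^{-1/2})$ for $k\le l\le k+m$. So the iterates and query points in this range stay within $o(1)$ of $x_k$. Summing the recursion gives

$$\sum_{l=k}^{k+m-1}s_lg_l=w_k-w_{k+m}-(x_{k+m}-x_k)=o(s^{-1/2}),\qquad\sum_{l=k}^{k+m-1}s_l\sim s^{-1/2}.$$

Replace each $g_l$ by its conditional mean in $D(y_l)$. By Azuma's inequality and the Borel–Cantelli lemma, this almost surely changes the first sum by $O(s\sqrt{m\log k})=o(s^{-1/2})$. Thus $x_k$ is $(o(1),o(1))$-stationary. Since $D$ is upper semicontinuous with convex values, every cluster point is critical. ■
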